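\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lem}{\mathcal{L}_{\eta,\mu}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\tR}{\widetilde R}
\newcommand{\Popt}{\Phi^{\mathsf{OPT}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title[A Direct Analysis of Relaxed Feature Selection]
{A Direct Analysis of Relaxed Feature Selection in Mixed Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feature selection in linear mixed-effects (LME) models leads to nonconvex,
nonsmooth optimization problems. The MSR3 method relaxes such a problem and
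applies proximal gradient descent to an optimal value function. Aravkin, Burke,
Sholokhov and Zheng proved its convergence by differentiating a primal-dual
optimality system and localizing to compact level sets. We give a short,
self-contained proof. One inequality, obtained by expanding a square, yields both
the descent of the method and the smoothness of the value function, and no
Lipschitz constant enters the convergence argument. The proof also gives explicit
stepsizes, needs no cap on the variances, and allows the barrier parameter to be
zero.
\end{abstract}

\maketitle

\section{Introduction}

Linear mixed-effects (LME) models describe grouped data through fixed effects,
which all groups share, and random effects, which vary from group to group.
Selecting features of both kinds means minimizing a nonconvex negative
log-likelihood plus a nonsmooth regularizer. The MSR3 method \cite{Practice}, an
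extension of sparse relaxed regularized regression \cite{SR3}, gives each of the
two terms its own copy of the variables and ties the copies together by a
quadratic penalty with weight $\eta$. Minimizing out the likelihood's copy leaves
an optimal value function $u$, and proximal gradient descent (PGD) is applied to
the sum of $u$ and the regularizer.

The convergence of this scheme is the main theorem of Aravkin, Burke, Sholokhov
and Zheng \cite[Theorem 15]{ABSZ}. Their proof derives weak convexity from a
factorization of the Hessian of the likelihood and shows that the relaxed problem
has solutions. Seven further results, numbered 8--14 there, give a local Lipschitz
constant for $\nabla u$. They use a theorem on parametric minimization, the
implicit function theorem, a block inverse of the Jacobian of the optimality
system, and Schur complement estimates. Finally the problem is truncated to
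compact sets so that \cite[Theorem 10.15]{Beck} applies.

A shorter route can be assembled from the literature, because $u$ is the Moreau
envelope of a weakly convex function. (The resemblance is noted, but not used, in
\cite[Section 5.1]{ABSZ}.) Such envelopes have Lipschitz gradients by Hoheisel,
Laborde and Oberman \cite[Corollary 3.4]{HLO}; see also \cite{RLP}, and
\cite{ZA} for the analysis of relaxations with a convex inner problem. Written
out, this route still develops the differential theory of the envelope, bounds
the Lipschitz constant of $\nabla u$, integrates that bound to get a quadratic
upper estimate for $u$, and then invokes the general theory of PGD.

We start from the quadratic upper estimate instead. It is what one gets by using
the inner minimizer for one point as a trial solution at another; see
\eqref{eq:key}. Adding a subgradient inequality to this estimate proves descent.
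Adding the estimate to itself, with the two points exchanged, proves smoothness.
Nothing is truncated, the solution mapping is never differentiated, and the only
second derivative we compute is that of $s\mapsto\ln(1+\lambda s)$. The only
results quoted are the two elementary facts (F1) and (F2) in
Section~\ref{sec:models}.

The individual ideas are known, and our contribution is the proof they combine to
give. The upper estimate for a Moreau envelope is used by Liu, Pong and Takeda
\cite[Section 3.1]{LPT}, and it is observed in \cite[Section 2.2]{BSTV} that a
one-sided estimate suffices for descent. Exchanging the two points is the
classical argument for the Lipschitz continuity of proximal maps. The weak
convexity constant is that of \cite[Lemma 3]{ABSZ}. We obtain it from the standard
splitting of the likelihood into a convex and a concave part (see \cite{ZHZL})
and the restriction of $\ln\det$ to a line \cite[Section 3.1.5]{BV}.
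Section~\ref{sec:convergence} condenses the sufficient decrease argument of
\cite[Chapter 10]{Beck}.

Sections~\ref{sec:models}--\ref{sec:pgd} describe the model, its relaxation and
the algorithms. Section~\ref{sec:smooth} treats the value function, and
Section~\ref{sec:convergence} proves the convergence theorem. The statement in
\cite{ABSZ} contains some misprints and scales the residual differently from
\cite{Beck}. We cover both scalings, and Appendix~\ref{app} explains how we read
the statement.

\section{Models and Notation}\label{sec:models}

For each group $i=1,\dots,m$ we are given outcomes $Y_i\in\R^{n_i}$, design
matrices $X_i\in\R^{n_i\times p}$ and $Z_i\in\R^{n_i\times q}$, and a positive
definite error covariance $\Lambda_i$. The unknown $x=(\beta,\gamma)$ consists of
the fixed effects $\beta\in\R^p$ and the variances $\gamma\in\R^q_+$ of the random
effects. The vector $Y_i$ is modeled as Gaussian with mean $X_i\beta$ and
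covariance
\[
\Omega_i(\gamma):=\Lambda_i+Z_i\Diag(\gamma)Z_i^T\succeq\Lambda_i .
\]
Up to a constant, the negative log-likelihood is
\begin{equation}\label{eq:L}
\LL(\beta,\gamma):=
\frac12\sum_{i=1}^m (Y_i-X_i\beta)^T\Omega_i(\gamma)^{-1}(Y_i-X_i\beta)
+\frac12\sum_{i=1}^m\ln\det\Omega_i(\gamma).
\end{equation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $\partial$ for the subdifferential of convex analysis.
Two facts about a closed proper function $f:\R^N\to\R\cup\{+\infty\}$ are used.
\begin{enumerate}
\item[(F1)] If $f-\frac\sigma2\norm{\cdot}^2$ is convex for some $\sigma>0$, then
$f$ has a unique minimizer $\hat x$, and
$f(\hat x)+\frac\sigma2\norm{x-\hat x}^2\le f(x)$ for all $x$
\cite[Theorem 5.25]{Beck}.
\item[(F2)] If $f$ is convex, the minimizer $z=\prox_f(y)$ of
$f+\frac12\norm{\cdot-y}^2$ satisfies $y-z\in\partial f(z)$
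\cite[Theorem 6.39]{Beck}.
\end{enumerate}

\section{Relaxation of the variable selection model}\label{sec:relax}

Fix a coupling parameter $\eta>0$ and a barrier parameter $\mu\ge0$. For $\mu>0$
let $\phi_\mu(\gamma):=-\mu\sum_{j=1}^q\ln(\gamma_j/\mu)$ if all $\gamma_j>0$, and
$\phi_\mu(\gamma):=+\infty$ otherwise. Let $\phi_0:=\delta_{\R^q_+}$ be the
function equal to $0$ on $\R^q_+$ and $+\infty$ elsewhere. For $x=(\beta,\gamma)$
and $w=(\tilde\beta,\tilde\gamma)$ in $\R^{p+q}$, put
\[
F(x):=\LL(\beta,\gamma)+\phi_\mu(\gamma),\qquad
\Lem(x,w):=F(x)+\frac\eta2\norm{x-w}^2,
\]
where $F(x):=+\infty$ if $\gamma\notin\R^q_+$. Given a regularizer
$R:\R^{p+q}\to\R\cup\{+\infty\}$, define
\[
u(w):=\inf_x\Lem(x,w),\qquad \tR(w):=R(w)+\delta_{\R^q_+}(\tilde\gamma).
\]
The relaxed variable selection problem is
\begin{equation}\label{eq:relax}
\min_{w\in\R^{p+q}}\ \Phi(w):=u(w)+\tR(w),
\end{equation}
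with optimal value $\Popt:=\inf\Phi$. In \cite{ABSZ}, $u$ and $\Phi$ are written
$u_{\eta,\mu}$ and $\Phi_{\eta,\mu}$.

\section{Proximal Gradient Descent for $u+\tR$}\label{sec:pgd}

The following hypotheses are in force throughout. They are those of
\cite[Theorem 15]{ABSZ}, except that we do not require $\mu>0$.
\smallskip

\noindent{\bf Basic Assumptions}
\begin{enumerate}
\item[(A)] $\tR$ is closed, proper and convex.
\item[(B)] $\liminf_{\norm{w}\to\infty}R(w)/\norm{w}>0$.
\item[(C)] $\sigma:=\eta-\bar\eta>0$, where
$\bar\eta:=\frac m2\max_i\norm{Z_i}^4/\lambda_{\min}(\Lambda_i)^2$.
\end{enumerate}
\smallskip

Lemma~\ref{lem:key} shows that $u$ is differentiable. A point $w$ is
\emph{stationary} for \eqref{eq:relax} if $-\nabla u(w)\in\partial\tR(w)$. For
$t>0$, the PGD step and its residual are
\[
T_t(w):=\prox_{t\tR}(w-t\nabla u(w)),\qquad G_t(w):=\frac{w-T_t(w)}{t}.
\]
The stepsize is either fixed or chosen by a line search.
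\medskip

\begin{algorithm}[H]
\SetAlgoLined
Choose $w^0\in\dom\tR$ and $0<\alpha<2/\eta$\;
\For{$k=0,1,2,\dots$}{$w^{k+1}=T_\alpha(w^k)$\;}
\caption{PGD for $\Phi$ with a fixed stepsize}\label{alg:fixed}
\end{algorithm}
\medskip

\begin{algorithm}[H]
\SetAlgoLined
Choose $w^0\in\dom\tR$, $t_0>0$, $\theta,\tau\in(0,1)$ and $\rho\in\{1,3\}$\;
\For{$k=0,1,2,\dots$}{
Let $t$ be the first of $t_0,\theta t_0,\theta^2t_0,\dots$ for which
$\Phi(w^k)-\Phi(T_t(w^k))\ge\tau t^\rho\norm{G_t(w^k)}^2$\;
$w^{k+1}=T_t(w^k)$\;}
\caption{PGD for $\Phi$ with backtracking}\label{alg:bt}
\end{algorithm}
\medskip

These are Algorithms 2 and 3 of \cite{ABSZ}. The acceptance test printed there is
the case $\rho=3$, and the usual test \cite[Chapter 10]{Beck} is the case
$\rho=1$. In \cite{ABSZ} the iteration also stops on convergence or when
$\tilde\gamma^k$ exceeds a cap $\gamma_{\max}$. Stopping only truncates the
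sequence, so we analyze the infinite sequence.

\section{The Smoothness of $u$}\label{sec:smooth}

\subsection{Convexity of the inner problem}

\begin{lemma}[Weak Convexity of $F$]\label{lem:cvx}
The function $F+\frac{\bar\eta}2\norm{\cdot}^2$ is closed, proper and convex.
\end{lemma}

\begin{proof}
The barrier $\phi_\mu$ is closed, proper and convex, and $\LL$ is continuous on
$\R^p\times\R^q_+$. So it suffices to show that
$\LL+\frac{\bar\eta}2\norm{\cdot}^2$ is convex on this set. The first sum in
\eqref{eq:L} is convex, since its $i$th term
\[
\max_{v\in\R^{n_i}}\ \bigl\{2v^T(Y_i-X_i\beta)-v^T\Omega_i(\gamma)v\bigr\}
\]
is a maximum of affine functions of $(\beta,\gamma)$. For the second sum, fix
$\gamma\in\R^q_+$ and $d\in\R^q$, put $B:=\Omega_i(\gamma)^{-1/2}Z_i$, and let
$\lambda_j$ be the eigenvalues of $B\Diag(d)B^T$. For $s$ near $0$,
\[
\ln\det\Omega_i(\gamma+sd)=\ln\det\Omega_i(\gamma)+\sum_j\ln(1+\lambda_js).
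\]
Since $\Omega_i(\gamma)\succeq\Lambda_i$, the second derivative at $s=0$ is
\[
-\sum_j\lambda_j^2=-\norm{B\Diag(d)B^T}_F^2\ge-\norm{B}^4\norm{d}^2
\ge-\frac{\norm{Z_i}^4}{\lambda_{\min}(\Lambda_i)^2}\norm{d}^2 .
\]
Half the sum of these bounds over $i$ is at least $-\bar\eta\norm{d}^2$, as
required.
\end{proof}

It follows that $\Lem(\cdot,w)-\frac\sigma2\norm{\cdot}^2$ is closed, proper and
convex for every $w$. By (F1), $\Lem(\cdot,w)$ has a unique minimizer, which we
denote by $\Sol(w)$. In particular, $u$ is finite everywhere.

\subsection{A lower bound for the relaxed objective}

\begin{lemma}[Coercivity of $\Phi$]\label{lem:coercive}
There are $\epsilon>0$ and $c\in\R$ with $\Phi(w)\ge\epsilon\norm{w}-c$ for all
$w$.
\end{lemma}

\begin{proof}
Being closed and proper, $\tR$ is bounded below on balls, so (B) gives
$\tR\ge2\epsilon\norm{\cdot}-c_1$ for some $\epsilon>0$ and $c_1$. On $\dom F$ we
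have $\LL\ge\frac12\sum_i\ln\det\Lambda_i$, and $\phi_\mu(\gamma)$ is either zero
(if $\mu=0$) or at least $-\mu q\ln(\norm{x}/\mu)$. Hence
$F\ge-\epsilon\norm{\cdot}-c_2$ for some $c_2$, and
\[
\Lem(x,w)\ge-c_2-\epsilon\norm{w}-\epsilon\norm{x-w}+\frac\eta2\norm{x-w}^2
\ge-c_2-\epsilon\norm{w}-\frac{\epsilon^2}{2\eta}.
\]
Minimize over $x$ and add $\tR(w)$.
\end{proof}

\subsection{The upper estimate and the gradient of $u$}

\begin{lemma}[Quadratic Upper Estimate]\label{lem:key}
Let $g(w):=\eta(w-\Sol(w))$. For all $w,z\in\R^{p+q}$,
\begin{equation}\label{eq:key}
u(z)+\frac\sigma2\norm{\Sol(z)-\Sol(w)}^2\le
u(w)+\ip{g(w)}{z-w}+\frac\eta2\norm{z-w}^2 .
\end{equation}
Consequently $u$ is differentiable, $\nabla u=g$, and $\nabla u$ is Lipschitz on
$\R^{p+q}$ with constant $L:=\eta+\eta^2/\sigma$.
\end{lemma}

\begin{proof}
Expanding $\norm{(w-\Sol(w))+(z-w)}^2$ shows that the right side of
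\eqref{eq:key} equals $\Lem(\Sol(w),z)$. So \eqref{eq:key} is (F1) for
$f=\Lem(\cdot,z)$ and $x=\Sol(w)$.

Add \eqref{eq:key} to the same inequality with $w$ and $z$ exchanged. The values
of $u$ cancel, leaving
\[
\sigma\norm{\Sol(z)-\Sol(w)}^2\le\eta\ip{\Sol(z)-\Sol(w)}{z-w}.
\]
Thus $\Sol$ is $(\eta/\sigma)$-Lipschitz and $g$ is $L$-Lipschitz. Finally, let
$E(z,w):=u(z)-u(w)-\ip{g(w)}{z-w}$. By \eqref{eq:key}, both $E(z,w)$ and $E(w,z)$
are at most $\frac\eta2\norm{z-w}^2$, while their sum is
$\ip{g(z)-g(w)}{z-w}\ge-L\norm{z-w}^2$. Hence
$|E(z,w)|\le(L+\frac\eta2)\norm{z-w}^2$, and so $\nabla u(w)=g(w)$.
\end{proof}

A smaller Lipschitz constant is given in \cite[Corollary 3.4]{HLO}. We do not need
it, since the convergence argument uses only \eqref{eq:key} and the continuity of
$\nabla u$.

\section{Convergence of the PGD Algorithm for $\Phi$}\label{sec:convergence}

By (F2), the residual satisfies
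\begin{equation}\label{eq:incl}
G_t(w)-\nabla u(w)\in\partial\tR\bigl(w-tG_t(w)\bigr).
\end{equation}
No other property of the proximal step is needed.

\begin{lemma}[One PGD Step]\label{lem:step}
Let $w\in\dom\tR$ and $t>0$. Then
\begin{enumerate}
\item[(a)] $\Phi(w)-\Phi(T_t(w))\ge t(1-\eta t/2)\norm{G_t(w)}^2$;
\item[(b)] $\norm{G_t(w)}\le\norm{G_s(w)}$ whenever $0<s<t$;
\item[(c)] $G_t(w)=0$ if and only if $w$ is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b:=G_t(w)$ and $z:=T_t(w)=w-tb$. By \eqref{eq:key} and \eqref{eq:incl},
\[
u(w)-u(z)\ge t\ip{\nabla u(w)}{b}-\frac{\eta t^2}2\norm{b}^2,\qquad
\tR(w)-\tR(z)\ge t\ip{b-\nabla u(w)}{b}.
\]
The sum of these inequalities is (a).

Now suppose that $0\le s<t$ and $a-\nabla u(w)\in\partial\tR(w-sa)$. Adding the
subgradient inequalities at $w-sa$ and $w-tb$ gives $\ip{a-b}{tb-sa}\ge0$, that
is,
\[
(t-s)\ip{a-b}{b}\ge s\norm{a-b}^2\ge0 .
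\]
Hence $\norm{b}^2\le\ip{a}{b}$, and so $\norm{b}\le\norm{a}$. The choice
$a=G_s(w)$ proves (b). If $w$ is stationary, the choice $s=0$, $a=0$ gives $b=0$.
The converse in (c) is \eqref{eq:incl}.
\end{proof}

\begin{theorem}[Convergence of Algorithms \ref{alg:fixed} and \ref{alg:bt}]
\label{thm:main}
Let $\mu\ge0$ and assume {\rm(A)--(C)}. Then $\nabla u$ is $L$-Lipschitz on
$\R^{p+q}$, $\Popt$ is finite, and every line search in Algorithm~\ref{alg:bt}
terminates. Let $\{w^k\}$ be generated by either algorithm, and set
\[
(r,M):=\begin{cases}
\bigl(\alpha,\ \alpha(1-\alpha\eta/2)\bigr)&\text{in Algorithm \ref{alg:fixed}},\\
\bigl(t_0,\ \tau\min\{t_0,\theta\bar t\,\}^\rho\bigr)
&\text{in Algorithm \ref{alg:bt}},
\end{cases}
\]
where $\bar t$ is the positive root of $\tau t^{\rho-1}+\eta t/2=1$. Then the
following hold.
\begin{enumerate}
\item $\Phi(w^{k+1})\le\Phi(w^k)$ for every $k$, with equality exactly when $w^k$
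is stationary.
\item $G_r(w^k)\to0$, and for every $k$,
\[
\min_{0\le i\le k}\norm{G_r(w^i)}\le\sqrt{\frac{\Phi(w^0)-\Popt}{M(k+1)}}\,.
\]
\item The sequence $\{w^k\}$ is bounded, and each of its limit points is
stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two assertions follow from Lemmas \ref{lem:key} and \ref{lem:coercive}.
All iterates lie in $\dom\tR$ by \eqref{eq:incl}. We claim that
\begin{equation}\label{eq:decrease}
\Phi(w^k)-\Phi(w^{k+1})\ge M\norm{G_r(w^k)}^2 .
\end{equation}
For Algorithm~\ref{alg:fixed} this is Lemma~\ref{lem:step}(a). For
Algorithm~\ref{alg:bt}, Lemma~\ref{lem:step}(a) shows that every $t\le\bar t$
passes the test. The line search therefore ends with
$\min\{t_0,\theta\bar t\,\}\le t\le t_0$, and \eqref{eq:decrease} follows from the
test and Lemma~\ref{lem:step}(b).

(1) By Lemma~\ref{lem:step}(c), $w^{k+1}=w^k$ if $w^k$ is stationary, and the
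right side of \eqref{eq:decrease} is positive otherwise.

(2) Summing \eqref{eq:decrease} gives
$M\sum_{i=0}^\infty\norm{G_r(w^i)}^2\le\Phi(w^0)-\Popt<\infty$, which implies both
claims.

(3) Boundedness follows from (1) and Lemma~\ref{lem:coercive}. Suppose
$w^k\to\bar w$ along a subsequence. Along it, (2) and the continuity of $\nabla u$
give
\[
w^k-rG_r(w^k)\to\bar w,\qquad G_r(w^k)-\nabla u(w^k)\to-\nabla u(\bar w).
\]
Since $\tR$ is closed, the subgradient inequality expressed by \eqref{eq:incl}
passes to the limit, and $-\nabla u(\bar w)\in\partial\tR(\bar w)$.
\end{proof}

In Algorithm~\ref{alg:bt} with $\rho=1$ we have
$M=\tau\min\{t_0,2\theta(1-\tau)/\eta\}$. This constant and the one for
Algorithm~\ref{alg:fixed} are those of \cite[Theorem 10.15]{Beck}, with $L$
improved to $\eta$. Moreover, $\eta$ enters the stepsizes and constants only
through the upper estimate for $u(z)$ when $w$ is an iterate and $z$ is a trial
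point. It may therefore be replaced there by any positive Lipschitz constant of
$\nabla u$ on a convex set containing these points, which is the kind of constant
used in \cite{ABSZ}.

The bound in \cite{ABSZ} is printed for the unscaled residual
$w-T_r(w)=rG_r(w)$, with different constants. That form follows at once.

\begin{corollary}[The Form Stated in \cite{ABSZ}]\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, put
\[
\begin{aligned}
L'&:=\max\{L,2\},& M'&:=\alpha(1-\alpha L'/2)
&&\text{in Algorithm \ref{alg:fixed}},\\
L'&:=\max\{L,2t_0^2/M\},&
M'&:=\frac{2t_0\theta^2(1-\tau)}{\max\{2\theta(1-\tau),\,t_0L'\}}
&&\text{in Algorithm \ref{alg:bt}},
\end{aligned}
\]
and let $\alpha<2/L'$ in Algorithm~\ref{alg:fixed}. Then $\nabla u$ is
$L'$-Lipschitz on $\R^{p+q}$, conclusions {\rm(1)} and {\rm(3)} hold,
$\norm{w^k-T_r(w^k)}\to0$, and
\begin{equation}\label{eq:printed}
\min_{0\le i\le k}\norm{w^i-T_r(w^i)}\le
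\sqrt{\frac{\Phi(w^0)-\Popt}{M'(k+1)}}\,.
\end{equation}
\end{corollary}

\begin{proof}
Since $L'\ge L\ge\eta$, it suffices by Theorem~\ref{thm:main} to check that
$r^2M'\le M$. In Algorithm~\ref{alg:fixed}, $r=\alpha<1$ and $M'\le M$. In
Algorithm~\ref{alg:bt}, $M'\le2/L'\le M/t_0^2$.
\end{proof}

\appendix

\section{Reading of the Original Statement (Corollary~\ref{cor:printed})}
\label{app}

Nothing in this appendix is used in the proofs. Theorem 15 of \cite{ABSZ} fixes
the parameters of the algorithm and asserts that $\nabla u$ has a Lipschitz
constant $L'$, on a certain compact set, for which (1), the convergence of the
residual, \eqref{eq:printed} and the stationarity of limit points hold unless the
cap $\gamma_{\max}$ is exceeded. Corollary~\ref{cor:printed} gives this with a
global constant and without the exception. We have corrected these evident
misprints:
\begin{itemize}
\item ``nondecreasing'' in (1) should be ``nonincreasing'';
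\item the iterate under the minimum in (2) should carry the index $i$;
\item the references to the two algorithms in the definitions of the constants are
mismatched;
\item the function $\phi$ in the line search should be $\Phi$.
\end{itemize}

Two further points of interpretation are forced. First, the backtracking algorithm
of \cite{ABSZ} obtains its point $w^0$ from the user's point by one untested step
of length $t_0$, and we index the sequence from $w^0$. Second, the constant $L'$
for backtracking depends on the line search parameters, although the subscripts in
\cite{ABSZ} do not display this. (The constant $L$ of Theorem~\ref{thm:main} has
no such dependence.)

To see that both are needed, take $m=n_1=p=q=1$, $X_1=\Lambda_1=1$, $Y_1=Z_1=0$,
$\eta=\mu=1$ and $R=\norm{\cdot}_1$. Then (A)--(C) hold,
$\Sol(\tilde\beta,0)=(\tilde\beta/2,1)$, and
$\nabla u(\tilde\beta,0)=(\tilde\beta/2,-1)$. A PGD step thus preserves
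$\tilde\gamma=0$, so the cap is never reached, and
\[
T_{t_0}(4,0)=(4-t_0,\,0)\qquad\text{for all }t_0\ge4 .
\]
By Lemma~\ref{lem:coercive}, $\Phi(T_{t_0}(4,0))\to\infty$ as $t_0\to\infty$. An
untested step can therefore increase $\Phi$, and cannot be included in (1). Next,
consider the run with $w^0=(4,0)$, which arises from the user's point
$((8+2t_0)/(2-t_0),\,0)$. At $k=0$ the left side of \eqref{eq:printed} equals
$t_0$, whereas for fixed $L'$ the right side is constant for large $t_0$. So no
$L'$ independent of the line search parameters can satisfy \eqref{eq:printed}.

\end{document}
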